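# Exact Worst-Case Gaussian Approximation on Regular Graph Simplicial Complexes under Interlaced Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for simplex arrivals rests on a Gaussian approximation for sums of dependent variables indexed by simplices. For $n$ bounded variables whose sum has variance of order $n$, Kaul and Imaizumi, following Sunklodas, bound the Wasserstein error by a multiple of $n^{-1/2}+n^{-1/2}\sum_{r\le n}r\alpha(r)$. We determine how far this can be improved when $\alpha$ measures dependence between arbitrary separated sets, as in Sunklodas's definition. On connected complexes with bounded spheres, and for every summable mixing rate, the worst-case error has exact order $n^{-1/2}+n^{-1}\sum_{r\le n}r\alpha(r)$. For $\alpha(r)\le r^{-\gamma}$, the rate $n^{-1/2}$ is therefore guaranteed exactly when $\gamma\ge3/2$, whereas the earlier bound requires $\gamma>2$. If the variance of the Gaussian may be adjusted, summability alone gives the rate $n^{-1/2}$. No stationarity is assumed, and we prove the corresponding results for regular volume growth in every dimension.

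## 1 Introduction

Group interactions in an evolving network can be recorded as simplices, and nearby simplices tend to arrive together. Kaul and Imaizumi (2021) estimate arrival probabilities with a kernel method. The main tool in their analysis is a Wasserstein bound for dependent sums on a graph simplicial complex (GSC). Suppose the summands are bounded, their sum has variance of order $n$, and spheres in the Hausdorff distance have bounded size. Their Theorem 3 bounds the distance between the standardized sum $Z$ and a standard Gaussian $N$ by

$$d_w(Z,N)\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt n}\sum_{r\le n}r\alpha(r)\Big).\tag{1}$$

This bound has two limitations. First, it reaches the rate for independent variables only if $\sum r\alpha(r)<\infty$. Second, it does not tend to zero when $\alpha(r)\asymp r^{-3/2}$.

The meaning of $\alpha$ matters here. Kaul and Imaizumi first define it between past and future. They then transfer it to simplices through the Hausdorff distance, adapting an argument of Sunklodas (2007). Sunklodas (2005) defines it between *arbitrary* index sets at distance at least $r$. We use this *interlaced* definition throughout. Proposition 1 shows that our improvement is false for the weaker past–future definition.

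**Our Approach:** The proof of (1) allows every block of diameter $r$ to have an abnormally large sum with probability about $\alpha(r)$. Interlaced mixing does not allow this for all blocks at once. If many blocks were abnormal, their left parts together would reveal too much about their right parts. We use Grothendieck's inequality to bound the *total number* of abnormal blocks. We then clip the block sums at one scale and apply Stein's method across scales.

For bounded variables with nondegenerate variance, on connected complexes with bounded spheres, we obtain the following.

- For every summable rate, the second term of (1) can be divided by $\sqrt n$.
- No further improvement in order is possible, for any such rate or complex. On a cycle, the kernel estimator computed from one transition attains the lower bound for every power rate.
- For every summable rate, the error beyond $n^{-1/2}$ comes only from the choice of variance.

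| $\alpha(r)\le r^{-\gamma}$ | Bound (1) | Exact worst case |
|---|---|---|
| $1<\gamma<3/2$ | no convergence | $n^{1-\gamma}$ |
| $3/2\le\gamma<2$ | $n^{3/2-\gamma}$ | $n^{-1/2}$ |
| $\gamma=2$ | $n^{-1/2}\log n$ | $n^{-1/2}$ |
| $\gamma>2$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 1.1 Related Studies

**Wasserstein rates under dependence:** The closest result is (1). For bounded stationary sequences, Dedecker and Rio (2008) obtain the rate $n^{-1/2}$ under $\sum r\alpha(r)<\infty$, with a weaker coefficient. Liu and Austern (2022) treat stationary fields on $\mathbb Z^D$, with coefficients in which one of the two sets has bounded size. For bounded variables, they obtain $n^{-1/2}$ when $\gamma>2D$. Under interlaced mixing, and without stationarity, we find the exact threshold $3D/2$. Hafouta and Leppänen (2026) obtain $n^{-1/2}$ in the quadratic Wasserstein distance under other conditions, including functional correlation decay with exponent above $3$.

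**Interlaced mixing:** Kojevnikov, Marmer and Song (2021) consider the same coefficient on networks. For stationary mixing fields, Bradley (1993) shows that it is comparable to the interlaced maximal correlation. Without stationarity, a bound on maximal correlation is a separate hypothesis, used for example by Bradley and Tone (2015). We do not assume one.

**Techniques:** Lemma 1 uses random splitting in the manner of Bryc and Smoleński (1993). Lemma 2 is a form of the Hilbert-space covariance inequality of Dehling and Philipp (1982) and Merlevède, Peligrad and Utev (1997). The alternative between one large piece and two moderately large pieces in Lemma 3 is modeled on Hoffmann-Jørgensen (1974). Our cells are a simple version of the cubes of Christ (1990). A multiscale block expansion for Stein's method also appears in Jirak (2026).

## 2 Preliminary: Mixing on a Graph Simplicial Complex

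A GSC is a family of non-empty vertex sets that is closed under taking non-empty subsets. Let $I$ be the set of its $d$-simplices, and let $n=|I|$. The distance $\rho(i,i')$ is the Hausdorff distance between the vertex sets of $i$ and $i'$, measured in the graph formed by the edges of the GSC. We write $B(i,r)$ for a closed ball. The theorems apply to any finite set $I$ with an integer-valued metric satisfying the next definition.

**Definition 1 (Regular growth).** Let $D,K\ge1$. The space $I$ is *$(D,K)$-regular* if
$$\min\{n,\;r^D/K\}\le|B(i,r)|\le Kr^D\qquad\text{for all }i\in I\text{ and real }r\ge1 .$$

Suppose that spheres have bounded size, as in (1). Suppose also that the complex is *connected*, meaning that any two $d$-simplices are joined by a chain of $d$-simplices in which consecutive members share a vertex. Distinct simplices that share a vertex are at distance $1$, so $I$ is regular with $D=1$. A time interval is also regular with $D=1$, and a cube in $\mathbb Z^D$ is regular with exponent $D$.

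**Definition 2 (Interlaced mixing).** For random variables $(X_i)_{i\in I}$, let
$$\alpha(r)=\sup|\Pr(\mathcal E_1\cap\mathcal E_2)-\Pr(\mathcal E_1)\Pr(\mathcal E_2)|.$$
The supremum is over all $I_1,I_2\subset I$ with $\rho(I_1,I_2)\ge r$, and all events $\mathcal E_1,\mathcal E_2$ determined by $X$ on $I_1$ and on $I_2$, respectively.

We write
$$S(I')=\sum_{i\in I'}X_i,\qquad W=\frac{S(I)}{\sqrt n},\qquad \sigma^2=\mathbb EW^2,\qquad Z=\frac W\sigma .$$
The Wasserstein distance is $d_w(U,U')=\sup_h|\mathbb Eh(U)-\mathbb Eh(U')|$, where $h$ ranges over $1$-Lipschitz functions.

A *rate* is a nonincreasing function $a:\{1,2,\dots\}\to[0,1]$. It is *summable* if $\sum_r r^{D-1}a(r)\le A$ for some finite $A$. We fix $\sigma_0\in(0,1]$.

**Assumption 1.** We have $\mathbb EX_i=0$, $|X_i|\le1$, $\sigma\ge\sigma_0$, and $\alpha(r)\le a(r)$ for all $r$.

## 3 Theoretical Property of the Gaussian Approximation

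We show that the worst-case error has the order of
$$\Delta_n=\frac1{\sqrt n}+\frac1n\sum_{1\le r\le n^{1/D}}r^{2D-1}a(r).$$
The proofs are in the appendices.

### 3.1 Lower Bound

The extremal example consists of independent signs, except on one ball of random radius, where all signs agree. This ball inflates the variance much more than it moves the distribution.

**Theorem 1 (Lower bound).** Let $I$ be $(D,K)$-regular and let $a$ be a summable rate. There are uniform signs $(X_i)$ with $\sigma\ge1$ and $\alpha(r)\le a(r+1)$ such that
$$d_w(Z,N)\ge c\,\Delta_n .$$
The constant $c>0$ depends only on $D,K,A$.

### 3.2 Matching Upper Bound

Up to a constant, no dependence structure is worse than this example.

**Theorem 2 (Upper bound).** Let $I$ be $(D,K)$-regular, let $a$ be a summable rate, and suppose Assumption 1 holds.

(i) We have $d_w(Z,N)\le C\Delta_n$, where $C$ depends only on $D,K,A,\sigma_0$.

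(ii) There is $s>0$ such that
$$d_w(W,sN)\le C'n^{-1/2}\qquad\text{and}\qquad|s^2-\sigma^2|\le C'\Delta_n,$$
where $C'$ depends only on $D,K,\sigma_0$ and the rate $a$.

**Corollary 1 (Power rates).** Let $I$ be $(D,K)$-regular and let $a(r)=r^{-\gamma}$. Up to constants independent of $n$, the supremum of $d_w(Z,N)$ under Assumption 1 is
$$\begin{cases}1,&0<\gamma\le D,\\ n^{1-\gamma/D},&D<\gamma<3D/2,\\ n^{-1/2},&\gamma\ge3D/2.\end{cases}$$

### 3.3 Role of the Assumptions

Two elementary examples show the limits of Theorem 2.

**Proposition 1.** For large $n$, there are uniform signs with $\sigma\ge1$ and the following properties.

(i) For $D/2<\gamma<D$ and any $(D,K)$-regular $I$: we have $\alpha(r)\le r^{-\gamma}$ and $\inf_s d_w(W,sN)\ge cn^{1/2-\gamma/D}$.

(ii) For $1<\gamma<2$ and $I=\{1,\dots,n\}$ with $n$ a square: the past–future mixing coefficient is at most $r^{-\gamma}$, and $\inf_s d_w(W,sN)\ge cn^{(1-\gamma)/2}$.

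Both lower bounds are of larger order than $n^{-1/2}$.

## 4 Application to the Kernel Estimator

Condition on the GSC at time $t$. In the model of Kaul and Imaizumi, a candidate $(i,v)$ is a $d$-simplex $i$ together with a new vertex $v$ within $k$ hops. Its feature $F(i,v)$ consists of the face-vector of the $k$-hop neighborhood of $i$ and a co-occurrence score. Its arrival indicator $Y(i,v)$ has mean $g(F(i,v))$. From one transition, the estimator $\tilde g(F)$ is the average of these indicators with weights
$$w(i,v)=\mathbf 1\{F(i,v)=F\}+\beta\,\mathbf 1\{\|F(i,v)-F\|_1\le\delta\}.$$

Let $f_0$ be the vertex count in $F$. Each simplex has at most $f_0+\delta$ candidates of positive weight. Hence
$$X_i=\frac{\sum_v w(i,v)\,\big(Y(i,v)-\mathbb EY(i,v)\big)}{(1+\beta)(f_0+\delta)}$$
lies in $[-1,1]$, and $Z$ is the estimator standardized by its mean and variance. Theorem 2 therefore applies whenever $I$ is regular and these variables satisfy Assumption 1 with a summable rate.

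**Example 1 (The estimator attains the lower bound).** Take a cycle of odd length $n\ge7$, with $d=k=1$, $g\equiv1/2$ and $a(r)=r^{-\gamma}$. The Hausdorff distance between edges is their cyclic distance. By symmetry, all candidates have the same feature $F$.

Let $(X'_i)$ be the signs from Theorem 1. When $\gamma\le1$, use the smaller rate given in the proof of Corollary 1. Insert the triangle $[i,i+1,i+2]$ exactly when $X'_i=1$. For every $\beta$ and $\delta$,
$$\tilde g(F)-\frac12=\frac1{2n}\sum_iX'_i,\qquad X_i=\frac{X'_{i-1}+X'_i}{2(4+\delta)}.$$
Passing from $X'$ to $X$ reduces separations by at most one. Thus $X$ satisfies Assumption 1 with $\sigma_0=1/(4+\delta)$. The estimator attains every order in Corollary 1 for $D=1$.

## 5 Conclusion

Under summable interlaced mixing, we determined the worst-case Wasserstein error for bounded, nondegenerate sums on every regular GSC. In the setting of (1), with a connected complex, the dependence term improves by exactly a factor $\sqrt n$. Our extremal example is nonstationary, and we make no claim of sharpness for stationary fields.

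## Appendix A. Proof for the Lower Bounds

In both appendices, $\lesssim$ hides constants that depend only on $D,K,A$. In statements about power rates, they may also depend on $\gamma$.

**Proof of Theorem 1.** Fix $o\in I$. Let $\Lambda$ be an integer-valued variable in $[0,n^{1/D}]$ with $\Pr(\Lambda\ge r)=a(r)$ for $1\le r\le n^{1/D}$. Let $e_*$ and $(e_i)$ be independent uniform signs, independent of $\Lambda$. Set
$$X_i=e_*\ \text{ if }\rho(o,i)<\Lambda/2,\qquad X_i=e_i\ \text{ otherwise}.$$

*Mixing.* If $\rho(I_1,I_2)\ge r$, then one of the sets, say $I_2$, is at distance at least $r/2$ from $o$. Given events $\mathcal E_1,\mathcal E_2$ as in Definition 2, obtain $\mathcal E_2'$ from $\mathcal E_2$ by replacing each $X_i$ with $e_i$. The event $\mathcal E_2'$ is independent of $\mathcal E_1$, and it agrees with $\mathcal E_2$ unless $\Lambda>r$. Therefore
$$|\operatorname{Cov}(\mathbf 1_{\mathcal E_1},\mathbf 1_{\mathcal E_2})|\le\mathbb E|\mathbf 1_{\mathcal E_2}-\mathbf 1_{\mathcal E_2'}|\le a(r+1).$$

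*Distance.* Let $L=|\{i:\rho(o,i)<\Lambda/2\}|$. Regularity gives $L\asymp\Lambda^D$, so
$$\mathbb EL\lesssim1,\qquad \mathbb EL^2\gtrsim\sum_{r\le n^{1/D}}r^{2D-1}a(r).$$
Also $\sigma^2=1+\mathbb E[L(L-1)]/n$, which lies in $[1,1+\mathbb EL]$. By Stirling's formula,
$$\mathbb E|S(I)|\le\mathbb E\Big|\sum_ie_i\Big|+2\mathbb EL\le\sqrt{2n/\pi}+O(1).$$
The test function $|x|$ now gives
$$d_w(Z,N)\ge\sqrt{2/\pi}\,(1-1/\sigma)-O(n^{-1/2})\ge c_1\Delta_n-O(n^{-1/2})$$
for some $c_1>0$. On the other hand, $Z$ takes values in the lattice $(\sigma\sqrt n)^{-1}\mathbb Z$. Testing with the distance to this lattice gives $d_w(Z,N)\gtrsim n^{-1/2}$. A convex combination of the two bounds proves the theorem. ∎

**Proof of Corollary 1.** For $\gamma>D$, evaluate $\Delta_n$ and use Theorems 1 and 2. For $\gamma\le D$, apply Theorem 1 to the smaller rate $n^{-1}\mathbf 1\{r\le n^{1/D}\}$, for which we may take $A=1$ and have $\Delta_n\gtrsim1$. The bound $d_w(Z,N)\le2$ always holds. ∎

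**Proof of Proposition 1.** (i) With probability $p=(Kn)^{-\gamma/D}$, let all variables equal one uniform sign. Otherwise, let them be independent signs. The preceding coupling gives $\alpha(r)\le p$. The diameter is at most $(Kn)^{1/D}$, so $\alpha(r)\le r^{-\gamma}$.

For $0\le s\le2$, the test function $(|x|-\sqrt n/2)_+$ gives $d_w(W,sN)\gtrsim p\sqrt n$. For $s>2$, we have $\mathbb E|sN|>3/2$, while $\mathbb E|W|\le1+p\sqrt n=1+o(1)$.

(ii) Let $n=m^2$. Use the same construction independently on $m$ consecutive blocks of length $m$, with $p=m^{-\gamma}$. At most one block meets both the past and the future, and none does if $r\ge m$. The coupling bounds the past–future coefficient by $r^{-\gamma}$.

For fixed $t$,
$$\psi(t):=\log\mathbb E\cos(tW)=m\log\big[(1-p)\cos^m(t/m)+p\cos t\big]=-\frac{t^2}2+mp(\cos t-1)+O(1/m).$$
Thus $\psi(2\pi)-4\psi(\pi)=8mp+O(1/m)$. The same combination vanishes for every centered Gaussian. Since $\psi(\pi)$ and $\psi(2\pi)$ are bounded, one of the test functions $\cos(\pi x)$ and $\cos(2\pi x)$ gives $d_w(W,sN)\gtrsim mp$. ∎

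## Appendix B. Proof for the Upper Bound

We may assume that $n$ exceeds a constant. Otherwise, both claims are trivial with $s=\sigma$.

### B.1 Cells

Put $r_j=2^j$, $V_j=r_j^D$ and $a_j=a(r_j)$. Let $J$ be the least integer with $r_J>(Kn)^{1/D}$. Then $r_J$ exceeds the diameter, and $V_J\asymp n$.

Every point is a *center* of level $0$. The centers of level $j+1$ form a maximal subset of the centers of level $j$ with mutual distances at least $r_{j+1}$. Attach each center to a nearest center of the next level. This gives nested partitions $\mathcal P_0,\dots,\mathcal P_J$ of $I$ into *cells*. A cell $Q\in\mathcal P_j$ with center $z_Q$ lies in $B(z_Q,2r_j)$. Its parent $P\in\mathcal P_{j+1}$ satisfies $\rho(z_Q,z_P)<2r_j$.

The balls of radius $r_j/3$ around centers of level $j$ are disjoint, and each has $\gtrsim V_j$ points. Hence a ball of radius $tr_j$, with $t\ge1$, contains $\lesssim t^D$ such centers. In particular, $|\mathcal P_j|\lesssim n/V_j$, and a cell of level $l\ge j$ contains $\lesssim V_l/V_j$ cells of level $j$.

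Two cells of level $j$ are *far* if their centers are more than $5r_j$ apart, and *near* otherwise. Far cells are at distance at least $r_j$. Each cell is near $O(1)$ cells. We can therefore color $\mathcal P_j$ with $\chi=O(1)$ colors so that distinct cells of one color are far.

Define
$$H=\sum_{l\le J}V_l^2a_l,\qquad \bar a(v)=\frac1v\sum_{l\le J:\,V_l\ge v}V_la_l\quad(v>0).$$
The function $\bar a$ is nonincreasing. Monotonicity and summability of $a$ give
$$a_j\le\bar a(V_j),\qquad\bar a(v)\lesssim\frac1v,\qquad\int_0^\infty v\,\bar a(v)\,dv=H\lesssim n\Delta_n.\tag{2}$$

If $U,U'$ are determined by $X$ on sets at distance at least $r$, the classical covariance inequality is
$$|\operatorname{Cov}(U,U')|\le4a(r)\|U\|_\infty\|U'\|_\infty.\tag{3}$$
Let $U$ be determined on $Q\in\mathcal P_j$. For the cells $R$ of a level $j_0\le j$, let $U_R$ be determined on $R$, with $|U_R|\lesssim V_{j_0}$. Grouping these cells according to $5r_l<\rho(z_R,z_Q)\le10r_l$ and applying (3), we obtain
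$$\sum_{R:\ \rho(z_R,z_Q)>5r_j}|\operatorname{Cov}(U,U_R)|\lesssim\|U\|_\infty\sum_{l=j}^JV_la_l.\tag{4}$$
In particular, $\mathbb ES(I')^2\lesssim|I'|$ for every $I'\subset I$.

### B.2 Counting Abnormal Cells

**Lemma 1 (Concentration of counts).** For each $Q\in\mathcal P_j$, let $\mathcal E_Q$ be an event determined on $Q$. Put $G=\sum_Q\mathbf 1_{\mathcal E_Q}$ and $\mu=\mathbb EG$. There is a constant $C_1$ such that, for $y_0\ge C_1$,
$$\mathbb E(G-y_0)_+\lesssim\frac{\mu^2}{y_0}+\bar a(V_j),\qquad \mathbb E(G-C_1)_+^2\lesssim\mu^2\log n+\frac H{V_j^2}.$$

*Proof.* Let $j\le l\le J$ and $y\ge C_1V_l/V_j$. For large $C_1$, each cell of level $l$ contributes at most $y/(8\chi)$ to $G$. If $G>y$, some color class of level $l$ contributes an amount $G'>y/\chi$.

Split a color class into two parts by independent fair coins. Given $X$ with $G'>y/\chi$, the contribution of the first part has mean $G'/2$ and variance at most $G'^2/32$. By Chebyshev's inequality, both parts contribute more than $y/(4\chi)$ with probability at least $1/2$.

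For a fixed splitting, the parts are at distance at least $r_l$. By mixing and Markov's inequality, both contribute more than $y/(4\chi)$ with probability at most $(4\chi\mu/y)^2+a_l$. Averaging over splittings and summing over colors gives
$$\Pr(G>y)\lesssim(\mu/y)^2+a_l .$$
We also have $G\le C_1V_J/V_j$. Integrating over the intervals $[C_1V_l/V_j,\;C_1V_{l+1}/V_j)$ proves both claims. ∎

**Lemma 2 (Vector covariance).** Let $U,U'$ be random vectors in $\mathbb R^q$ that take finitely many values and are determined on sets at distance at least $r$. With $|\cdot|$ the Euclidean norm, every $y_0\ge0$ satisfies
$$\Big|\sum_{k=1}^q\operatorname{Cov}(U_k,U'_k)\Big|\le8a(r)y_0+\mathbb E(|U|^2-y_0)_++\mathbb E(|U'|^2-y_0)_+ .$$

*Proof.* We use the real Grothendieck inequality, whose constant is less than $2$ (Krivine, 1979). It states that if $|\sum M_{bb'}t_bt'_{b'}|\le\lambda$ for all scalars in $[-1,1]$, then $|\sum M_{bb'}\langle t_b,t'_{b'}\rangle|\le2\lambda$ for all vectors of norm at most one. Take
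$$M_{bb'}=\Pr(U=b,U'=b')-\Pr(U=b)\Pr(U'=b').$$
By (3), we may take $\lambda=4a(r)$.

Write $U=\int_0^\infty U^u\,du$, where $U^u=(U/|U|)\mathbf 1\{|U|>u\}$, and do the same for $U'$. The summed covariance of $U^u$ and $U'^t$ has absolute value at most
$$\min\{8a(r),\;2\Pr(|U|>u),\;2\Pr(|U'|>t)\}.$$
Its integral over $t\le u$ is at most
$$\int_0^\infty\min\{4a(r),\Pr(|U|^2>y)\}\,dy\le4a(r)y_0+\mathbb E(|U|^2-y_0)_+ .$$
The region $u<t$ is symmetric. ∎

For $0<\theta\le1$, a *$\theta$-field of level $j_0$* is a family $(Y_R)_{R\in\mathcal P_{j_0}}$ of centered variables such that $Y_R$ is determined on $R$ and
$$|Y_R|\lesssim\theta V_{j_0},\qquad\mathbb EY_R^2\lesssim V_{j_0}.$$
The original variables form a $1$-field of level $0$. If $I'$ is a union of cells of level $j_0$, write $Y(I')$ for the corresponding sum. When $I'$ lies in a cell of level $j\ge j_0$, we have $|Y(I')|\lesssim\theta V_j$, and (4) gives $\mathbb EY(I')^2\lesssim V_j$. Define
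$$\Pi_j(y)=\sum_{Q\in\mathcal P_j}\max_{I'\subset Q}\Pr(|Y(I')|>y),$$
where the maximum is over such unions.

From now on, $\varepsilon=1/1000$. The next lemma is the main estimate. Its last term carries no factor for the number of cells.

**Lemma 3 (Number of abnormal cells).** For a $\theta$-field of level $j_0$, if $2j_0\le j\le J$ and $y\ge V_j^{1/2+\varepsilon}$, then
$$\Pi_j(y)\lesssim nV_j^{-13}+V_j^{\varepsilon}\,\bar a\big(y/(\theta V_j^{\varepsilon})\big).$$

*Proof.* **A recursion.** Let $j_0\le l<l'$ and $\kappa=V_{l'}/V_l$. We claim that, for all $u>0$,
$$\Pi_{l'}(u)\le\Pi_l\Big(\frac uC\Big)+C_0\kappa^2\Big(\frac{\kappa^2V_l}{u^2}+V_l^{-1/2}\Big)\Pi_l\Big(\frac u{C\kappa}\Big)+C_0\kappa^2\bar a(V_l).\tag{5}$$
Here $C_0$ is a constant. The constant $C$ is chosen so that a cell of level $l'$ has at most $C\kappa/2$ subcells of level $l$, and each cell is near at most $C/2$ cells, itself included.

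For each $P\in\mathcal P_{l'}$, fix a maximizing set $I_P$. For each subcell $Q\in\mathcal P_l$ of $P$, put
$$\mathcal E_Q=\{|Y(I_P\cap Q)|>u/(C\kappa)\}.$$
If $|Y(I_P)|>u$, then either some subcell has $|Y(I_P\cap Q)|>u/C$, or $\mathcal E_Q\cap\mathcal E_{Q'}$ occurs for two far subcells. Indeed, if neither happens, the subcells where $\mathcal E_Q$ occurs contribute at most $u/2$, and so do the others. The first alternative gives the first term of (5).

For the second alternative, divide the far pairs into $O(\kappa^2)$ groups. Each group uses cells $P$ of only one color, and at most one pair from each $P$. Within a group, the union of the first members and the union of the second members are at distance at least $r_l$.

Apply Lemma 2 to the two vectors of indicators. Their squared norms are at most $G=\sum_Q\mathbf 1_{\mathcal E_Q}$, and $\mu=\mathbb EG\le\Pi_l(u/(C\kappa))$. Take $y_0=C_1+\mu V_l^{1/2}$. Lemma 1, (2) and Chebyshev's inequality give
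$$\begin{aligned}\sum_{\text{group}}\Pr(\mathcal E_Q\cap\mathcal E_{Q'})&\le\mu\max_Q\Pr(\mathcal E_Q)+8a_ly_0+2\,\mathbb E(G-y_0)_+\\&\lesssim\mu\Big(\frac{\kappa^2V_l}{u^2}+V_l^{-1/2}\Big)+\bar a(V_l).\end{aligned}$$
This proves (5).

**Iteration.** Write $V=V_j$. Since $\Pi_j\le n$, we may assume that $V$ is large. Put $b=13/\varepsilon$ and $\lambda=\varepsilon/(10b)$. Choose a power $\kappa$ of $2^D$ in $[V^{\lambda/2},V^\lambda]$.

Expand $\Pi_j(y)$ repeatedly by (5). Stop expanding a term when it is zero, or when it has been reached through the second term of (5) exactly $b$ times. The depth is at most $2/\lambda$, so there are $O(1)$ terms. Every threshold $u$ that occurs satisfies
$$u\ge yC^{-2/\lambda}\kappa^{-b}\ge yV^{-\varepsilon/4}.$$
If $\Pi_{l'}(u)\ne0$, then $u\lesssim\theta V_{l'}$. Hence
$$V_{l'}/\kappa\ge yV^{-\varepsilon/2}/\theta\ge V^{1/2}\ge V_{j_0},$$
so (5) is available at every step.

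These bounds also show that the coefficient of the second term is $O(V^{4\lambda-3\varepsilon/2})$, and hence at most $V^{-\varepsilon}$. Each additive term is at most $V^\varepsilon\bar a(y/(\theta V^\varepsilon))$. Each nonzero stopped term contributes at most $nV^{-\varepsilon b}=nV^{-13}$. ∎

We record the integrated form of Lemma 3. For $Q\in\mathcal P_j$ with parent $P$, put
$$\xi_Q=\frac{Y(Q)}{\sqrt n},\qquad T_Q=\frac{S(B(z_Q,5r_j))}{\sqrt n},\qquad T'_Q=\frac{S(B(z_Q,6r_j))}{\sqrt n},$$
$$m_Q=\max\{|T_Q|,|T'_Q|,|T_P|,|T'_P|\}.$$
The four balls appearing in $m_Q$ are nested in the order listed, and they lie in $B(z_Q,14r_j)$. That ball meets at most $C_2=O(1)$ cells of level $j$, and each cell meets $O(1)$ such balls. Thus $\sum_Q\Pr(\sqrt n\,m_Q>y)\lesssim\Pi_j(y/C_2)$, with $\Pi_j$ computed for the original variables.

Set $x_j=C_2V_j^{1/2+\varepsilon}/\sqrt n$. For $U\ge0$,
$$\mathbb E[U^q;U>x]=\int_0^\infty qu^{q-1}\Pr(U>\max\{u,x\})\,du .$$
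The variables $|\xi_Q|$ and $m_Q$ are $\lesssim V_j/\sqrt n$. So Lemma 3 and (2) give, for $2j_0\le j<J$,
$$\sum_Q\mathbb E\big[|\xi_Q|;|\xi_Q|>x_j\big]\lesssim n^{-1/2}\big(nV_j^{-12}+\theta V_j^{3\varepsilon}\big),\tag{6}$$
$$\sum_Q\mathbb E\big[\xi_Q^2;|\xi_Q|>x_j\big]\lesssim n^{-1}\big(nV_j^{-11}+\theta^2V_j^{3\varepsilon}H\big).\tag{7}$$
Both bounds also hold for $m_Q$, with $\theta=1$, at every level $j<J$.

### B.3 Clipping at One Scale

Let $j_*$ be the least level with $v:=V_{j_*}\ge n^{1/12}$. We now fix
$$\theta=v^{-1/5}\asymp n^{-1/60},\qquad j_0=2j_*,\qquad j_1=2j_0 .$$
Let $j_2$ be the least level with $V_{j_2}\ge\theta n$. For large $n$, we have $j_1<j_2<J$ and $V_{j_1}\asymp n^{1/3}$. Moreover,
$$x_j\le\tfrac12\quad\text{and}\quad(\theta+x_j)\,n^{3\varepsilon}\lesssim n^{-1/250}\qquad\text{for }j\le j_2.\tag{8}$$

For $R\in\mathcal P_{j_0}$, clip $S(R)$ to $[-\theta V_{j_0},\theta V_{j_0}]$ and subtract the mean. Call the result $Y_R$. These variables form a $\theta$-field of level $j_0$. Put $Y'_R=S(R)-Y_R$ and $\Gamma=\sum_R|Y'_R|$.

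**Lemma 4 (Cost of clipping).** We have $\mathbb E\Gamma\lesssim1$ and $\mathbb E\Gamma^2\lesssim n\Delta_n$.

*Proof.* Let $G$ count the cells $Q\in\mathcal P_{j_*}$ with $|S(Q)|>v^{3/4}$, and let $G_R$ count those inside $R$. Lemma 3 for the original variables gives
$$\mathbb EG\lesssim nv^{-13}+v^{2\varepsilon-3/4}\lesssim v^{-2/3}.$$
Since $V_{j_0}=v^2$, we have $|S(R)|\lesssim v^{7/4}+vG_R$. The clipping level is $v^{9/5}$. For large $n$, it follows that
$$\Gamma_0:=\sum_R\big(|S(R)|-v^{9/5}\big)_+\lesssim v\sum_R(G_R-C_1)_+\le v\,(G-C_1)_+ .$$
Lemma 1 yields
$$\mathbb E\Gamma_0\lesssim v^{-1/3}+v\bar a(v)\lesssim1,\qquad\mathbb E\Gamma_0^2\lesssim v^{2/3}\log n+H\lesssim n\Delta_n .$$
Finally, $\Gamma\le\Gamma_0+\mathbb E\Gamma_0$. ∎

### B.4 Stein's Method across Scales

Let $\tau$ denote clipping to $[-1,1]$. With $\xi_Q$ formed from the clipped field, define
$$\nu=\sum_{Q\in\mathcal P_{j_2}}\mathbb E[\xi_Q\,\tau(T_Q)].$$

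**Proposition 2 (Approximate Stein identity).** If $|f|\le1$, $|f'|\le1$ and $f'$ is $1$-Lipschitz, then
$$|\mathbb E[Wf(W)]-\nu\,\mathbb Ef'(W)|\lesssim n^{-1/2}.$$

*Proof.* Put $\bar\varphi=\mathbb Ef'(W)$ and $\varphi_Q=f'(W-T'_Q)$. Define
$$\Psi_Q=f(W-T_Q)+\tau(T_Q)(\varphi_Q-\mathbb E\varphi_Q+\bar\varphi),\qquad\Phi_j=\sum_{Q\in\mathcal P_j}\mathbb E[\xi_Q\Psi_Q].$$
We pass from $\Phi_0$ to $\Phi_{j_2}$. Up to level $j_1$, we form $\xi_Q$ from the original variables. At level $j_1$, we switch to the clipped field. The quantities $W,T_Q,T'_Q$ always use the original variables.

**The first level.** At level $0$, the variables $\xi_Q,T_Q,T'_Q$ are $O(n^{-1/2})$. Taylor's formula gives $|f(W)-\Psi_Q|\lesssim1/n$. Hence $|\mathbb E[Wf(W)]-\Phi_0|\lesssim n^{-1/2}$.

**The switch.** Since $|\Psi_Q|\le4$, the switch changes $\Phi_{j_1}$ by at most $4\,\mathbb E\Gamma/\sqrt n\lesssim n^{-1/2}$.

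**The last level.** For $j=j_2$,
$$\Phi_j-\nu\bar\varphi=\sum_Q\Big\{\operatorname{Cov}\big(\xi_Q,f(W-T_Q)\big)+\operatorname{Cov}\big(\xi_Q\tau(T_Q),\varphi_Q\big)\Big\}.$$
Both covariances involve sets at distance at least $r_j$. By (2) and (3), the sum is
$$\lesssim\frac n{V_j}\cdot\frac1{V_j}\cdot\frac{\theta V_j}{\sqrt n}\le n^{-1/2}.$$

**One step.** Let $j<j_2$, and let $P$ be the parent of $Q\in\mathcal P_j$. Since $\xi$ is additive,
$$\Phi_j-\Phi_{j+1}=\sum_Q\mathbb E[\xi_Q(\Psi_Q-\Psi_P)].$$
Put $\eta=T_P-T_Q$ and
$$U_1=f(W-T_Q)-f(W-T_P)-\tau(\eta)\varphi_P,\qquad U_2=\varphi_Q-\varphi_P,$$
$$U_3=\tau(T_P)-\tau(T_Q)-\tau(\eta).$$
Using $\mathbb E\xi_Q=0$, we expand the summand as $E_1+E_2+E_3-E_4$, where
$$E_1=\operatorname{Cov}(\xi_Q,U_1),\qquad E_2=\operatorname{Cov}(\xi_Q,\tau(\eta))\,(\mathbb E\varphi_P-\bar\varphi),$$
$$E_3=\operatorname{Cov}(\xi_Q\tau(T_Q),U_2),\qquad E_4=\mathbb E\big[\xi_QU_3(\varphi_P-\mathbb E\varphi_P+\bar\varphi)\big].$$

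The variables $U_1$ and $\eta$ are determined outside $B(z_Q,5r_j)$, and $U_2$ is determined outside $B(z_Q,6r_j)$. Each of the three covariances therefore involves sets at distance at least $r_j$. For such a pair $U,U'$, clipping at levels $p,q$ and applying (3) gives
$$|\operatorname{Cov}(U,U')|\le4a_jpq+2\|U'\|_\infty\mathbb E(|U|-p)_++2p\,\mathbb E(|U'|-q)_+.\tag{9}$$

Write $x=x_j$, $\omega=\min\{1,V_j/\sqrt n\}$ and $\bar m=\min\{m_Q,1\}$. Then $x\lesssim\omega$ and $\bar m\lesssim\omega$. Put
$$e_1=\mathbb E\big[|\xi_Q|;|\xi_Q|>x\big],\qquad e_2=\mathbb E[m_Q;m_Q>x].$$
We show that each of $|E_1|,\dots,|E_4|$ is
$$\lesssim a_jx^3+\omega^2e_1+\omega xe_2.\tag{10}$$

**Bounding $E_1$:** We have $|U_1|\le12\bar m^2$. For $m_Q\le1/2$, this follows from $\tau(\eta)=\eta$ and Taylor's formula. Otherwise, it follows from $|U_1|\le3$. Apply (9) with $p=x$ and $q=12x^2$, noting that $(|U_1|-q)_+\lesssim\omega\,m_Q\mathbf 1\{m_Q>x\}$.

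**Bounding $E_2$:** We have $|\tau(\eta)|\le2\bar m$. With $p=x$ and $q=2x$, (9) bounds the covariance by $O(a_jx^2+\omega e_1+xe_2)$. The other factor is at most $\mathbb E|T'_P|\lesssim(V_j/n)^{1/2}\le x$.

**Bounding $E_3$:** We have $|U_2|\le2\bar m$ and
$$\big(|\xi_Q\tau(T_Q)|-x^2\big)_+\le\bar m\,|\xi_Q|\mathbf 1\{|\xi_Q|>x\}+x\,m_Q\mathbf 1\{m_Q>x\}.$$
Apply (9) with $p=x^2$ and $q=2x$.

**Bounding $E_4$:** The variable $U_3$ vanishes unless $m_Q>1/2$, which is possible only if $\omega\gtrsim1$. In that case, since $x\le1/2$,
$$|E_4|\le9\,\mathbb E\big[|\xi_Q|;m_Q>1/2\big]\le9e_1+18xe_2 .$$

**Summation.** Sum (10) over $Q$. Using (2), (6) and $n\omega^2\le V_j^2$, we obtain
$$\sqrt n\,|\Phi_j-\Phi_{j+1}|\lesssim V_j^{-1/2+3\varepsilon}+V_j^{-10}+\begin{cases}V_j^{2+3\varepsilon}/n,&j<j_1,\\(\theta+x_j)V_j^{3\varepsilon},&j_1\le j<j_2.\end{cases}$$
The first two terms are summable in $j$. The last is $O(n^{-1/250})$, by $V_{j_1}\asymp n^{1/3}$ and (8). There are $O(\log n)$ levels, so the total is bounded. ∎

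### B.5 Comparing the Variances

**Proposition 3 (Variance).** We have $|\sigma^2-\nu|\lesssim\Delta_n$.

*Proof.* We work at level $j=j_2$, with the clipped field. Put $W'=\sum_Q\xi_Q$ and $W''=W-W'$. Then
$$\sigma^2=\mathbb E[W'W]+\mathbb E[W'W'']+\mathbb E[W''^2].$$
The last term is at most $\mathbb E\Gamma^2/n\lesssim\Delta_n$.

Let $T''_Q$ be the sum of $Y'_R/\sqrt n$ over the cells $R\in\mathcal P_{j_0}$ with $\rho(z_R,z_Q)\le5r_j$. In $\mathbb E[\xi_QW]$ and $\mathbb E[\xi_QW'']$, replace $W$ by $T_Q$ and $W''$ by $T''_Q$. By (4) and $\theta\le V_j/n$, the total error is
$$\lesssim\frac n{V_j}\cdot\frac{\theta V_j}n\sum_{l=j}^JV_la_l\le\frac Hn .$$
Therefore
$$\sigma^2-\nu=\sum_Q\mathbb E[\xi_Q\zeta_Q]+O(\Delta_n),\qquad\zeta_Q=T_Q-\tau(T_Q)+T''_Q .$$

We have $|T_Q-\tau(T_Q)|\le m_Q\mathbf 1\{m_Q>x_j\}$ and $\sum_Q|T''_Q|\lesssim\Gamma/\sqrt n$. By (6), (7) and Lemma 4,
$$\sum_Q\mathbb E|\zeta_Q|\lesssim n^{-1/2+3\varepsilon},\qquad\sum_Q\mathbb E\zeta_Q^2\lesssim n^{3\varepsilon}\Delta_n,\qquad\sum_Q\mathbb E\big[\xi_Q^2;|\xi_Q|>x_j\big]\lesssim\theta^2n^{3\varepsilon}\Delta_n .$$
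Split according to whether $|\xi_Q|\le x_j$, and use the Cauchy–Schwarz inequality on the remaining part. By (8),
$$\sum_Q\mathbb E|\xi_Q\zeta_Q|\lesssim x_jn^{-1/2+3\varepsilon}+\theta n^{3\varepsilon}\Delta_n\lesssim\Delta_n .\qquad∎$$

**Proof of Theorem 2.** For $1$-Lipschitz $h$, the Stein equation $f'(w)-wf(w)=h(w)-\mathbb Eh(N)$ has a solution with $\|f\|_\infty\le2$, $\|f'\|_\infty\le1$ and $\|f''\|_\infty\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Rescaling gives, for every $s>0$,
$$d_w(W,sN)\le2\max\{1,s^{-2}\}\sup_f\big|\mathbb E[Wf(W)]-s^2\,\mathbb Ef'(W)\big|,$$
where $f$ ranges over the functions in Proposition 2.

For (i), take $s=\sigma$. Apply Propositions 2 and 3, and use $d_w(Z,N)=d_w(W,\sigma N)/\sigma$.

For (ii), dominated convergence gives $\Delta_n\to0$. By Proposition 3, $\nu\ge\sigma_0^2/2$ once $n$ exceeds a constant depending on $D,K,\sigma_0,a$. For these $n$, take $s=\sqrt\nu$ and apply Propositions 2 and 3. For smaller $n$, take $s=\sigma$ and enlarge $C'$. ∎
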